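# Faster-than-Factorial Signature Approximation for Smooth Monotone Mean Field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature methods for mean field games replace conditioning on the Brownian common noise by conditioning on its time-augmented signature, truncated at depth $M$. We study the error of this replacement. Our main theorem says that every linear functional of the signature of depth up to $e^{cM}$ is a function of the first $M$ levels, up to a relative $L^2$ error $Ce^{-cM^2}$.

We apply this to convex, weakly monotone games with Gevrey data, constant volatilities, quadratic control cost and interaction through population averages. On every finite horizon, conditioning on the truncated signature recovers the equilibrium averages of Gevrey observables with error $Ce^{-cM^2}$. The exponent is optimal. In a linear-quadratic game the error is at least $e^{-CM^2}$, while every linear functional of the same features has error at least $e^{-CM\log M}$. These results concern approximation error, not the cost of training.

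## 1. Introduction

Mean field games (MFGs) describe the equilibria of large populations of small agents (Huang et al., 2006; Lasry & Lions, 2007). When the agents share a common noise $B$, the population distribution $\mathcal L(X_t\mid\mathcal F^B_t)$ depends on the whole past of $B$ (Carmona & Delarue, 2018). A numerical method must summarize this past by finitely many numbers.

Min & Hu (2021) proposed to use the truncated signature of $\hat B_t=(t,B_t)$:
$$\mathcal L(X_t\mid \mathcal F^B_t)\approx \mathcal L\big(X_t\mid S^M(\hat B_{0:t})\big).\tag{1.1}$$
Their algorithm, Sig-DFP, fits population averages by linear regression on $S^M$. For the general right-hand side of (1.1) they suggest a neural network. They attribute the accuracy of (1.1) to the factorial decay of the signature, and their convergence theorems take the approximation error as a hypothesis.

Factorial decay does not determine this error. The discarded coordinates are small, but they may enter the equilibrium with large coefficients. On the other hand, nonlinear functions of the retained coordinates may predict the discarded ones. We show that the second effect is very strong.

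**Contribution.**

1. For every square-integrable functional $\Phi$ of the noise, conditioning on $M$ signature levels is as accurate as the best linear functional of $e^{cM}$ levels, up to $Ce^{-cM^2}\|\Phi\|_2$ (Theorem 4.1). This holds in every noise dimension, including one.
2. For the smooth monotone games of Assumption 2.1, the error in (1.1), tested against Gevrey functions, is at most $Ce^{-cM^2}$ on any finite horizon. The resulting best response has the same accuracy (Theorem 4.2).
3. The exponent $M^2$ is optimal in both results, and linear regression cannot attain it in general (Theorem 5.1).

For these games, accuracy $\epsilon$ therefore needs only depth $O(\sqrt{\log(1/\epsilon)})$, that is, $\epsilon^{-o(1)}$ features.

**Related Literature.** The full signature determines a rectifiable path up to tree-like equivalence (Hambly & Lyons, 2010), and it determines a Brownian path almost surely (Le Jan & Qian, 2013). Lyons & Xu (2018) and Geng (2017) give inversion procedures.

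For linear functionals of the Brownian signature, Ceylan & Prömel (2025) prove density in $L^p$. The closest quantitative works are Horvath et al. (2026) and Abi Jaber et al. (2026), which give rates for truncated linear expansions. We use the description of these expansions by polynomial Wiener kernels, as Horvath et al. do. Ferrucci et al. (2026) study concise signature representations of paths. To our knowledge, no earlier work bounds the error of conditioning on one truncated signature at a faster-than-factorial rate.

Several tools below are borrowed.

- Combining small-ball estimates with nets is standard for random matrices and regression (Rudelson & Vershynin, 2009; Simchowitz et al., 2018).
- Using a moment matrix to certify that a polynomial nearly vanishes on a curve is the idea behind Christoffel–Darboux graph recovery (Marx et al., 2021).
- Our summation of local errors follows the pattern of Lyons (1998).
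- The monotonicity and continuation arguments follow Peng & Wu (1999) and Ahuja (2016).

## 2. Mean Field Games with Common Noise

Let $W$ and $B$ be independent Brownian motions, with $B$ of dimension $n_0\ge1$. Let $X_0\in\mathbb R^d$ be independent of both, and let $(\mathcal F_t)$ be the filtration generated by $(X_0,W,B)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

Given an $\mathcal F^B$-adapted process $m$, the representative agent minimizes
$$\mathbb E\Big[\int_0^T\big(\tfrac12|\alpha_t|^2+f(X_t,m_t)\big)dt+g(X_T,m_T)\Big],\qquad dX_t=\alpha_t\,dt+\sigma\,dW_t+\sigma^0dB_t,\tag{2.1}$$
over square-integrable progressively measurable controls. The matrices $\sigma,\sigma^0$ are constant and may be degenerate. Fix $\iota:\mathbb R^d\to\mathbb R^{d'}$.

**Definition 2.1.** A pair $(\alpha^*,m)$ is a mean-field equilibrium if $\alpha^*$ is optimal for $m$ and the optimal state satisfies $m_t=\mathbb E[\iota(X_t)\mid\mathcal F_t^B]$.

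Fix $K_0\ge1$. We call a smooth map $\phi$ *Gevrey* if $|\phi(0)|\le K_0$ and $\sup|\nabla^r\phi|\le(K_0r)^{K_0r}$ for all $r\ge1$. Such a map may grow linearly.

**Assumption 2.1.**

- **A1.** (Regularity) The maps $F=\partial_xf$, $G=\partial_xg$ and $\iota$ are Gevrey, and $\|X_0\|_p\le K_0p$ for all $p\ge2$.
- **A2.** (Convexity) The costs $f,g$ are continuous, of at most quadratic growth, and convex in $x$.
- **A3.** (Weak monotonicity) For all square-integrable $X,X'$,
$$\mathbb E\big[\big(F(X,\mathbb E\iota(X))-F(X',\mathbb E\iota(X'))\big)\cdot(X-X')\big]\ge0,$$
and the same holds for $G$.

For example, take $\iota$ and $h$ to be trigonometric polynomials and $f=g=\kappa|x|^2+h(x,m)$ with $\kappa$ large. Under Assumption 2.1 there is a unique equilibrium for every $T$ (Lemma C.1).

## 3. Signatures

Let $w=w_1\cdots w_r$ be a word in the alphabet $\{0,1,\dots,n_0\}$, and put $B^0_t=t$. Define
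$$S^w_{s,t}=\int_{s<t_1<\dots<t_r<t}dB^{w_1}_{t_1}\cdots dB^{w_r}_{t_r},\qquad S_{s,t}=\sum_wS^w_{s,t}\,w,\qquad S_t=S_{0,t}.$$
A linear functional of *depth* $N$ is $\langle\ell,S_t\rangle=\sum_{|w|\le N}\ell_wS_t^w$. Let $\mathrm{Lin}_N(t)$ be the space of these variables, and put $\mathcal S^M_t=\sigma(S^w_t:|w|\le M)$.

We use Itô integrals. A Stratonovich coordinate differs from the Itô coordinate by a combination of shorter words. Hence $\mathrm{Lin}_N(t)$ and $\mathcal S_t^M$ are the same for both conventions.

We use three standard properties.

1. Chen's identity holds for the concatenation product: $S_{s,u}S_{u,t}=S_{s,t}$.
2. A product of functionals of depths $a$ and $b$ has depth $a+b$. Integration in time raises the depth by one. These identities hold almost surely for all times and all coefficients simultaneously.
3. Put $x_0=s_1$, $x_i=s_{i+1}-s_i$ and $x_n=t-s_n$. The Wiener chaos expansion of a linear functional is
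$$\langle\ell,S_t\rangle=\sum_{n}\sum_{\mathbf j\in\{1,\dots,n_0\}^n}\int_{0<s_1<\dots<s_n<t}P_{\mathbf j}(x)\,dB^{j_1}_{s_1}\cdots dB^{j_n}_{s_n},\tag{3.1}$$
$$P_{\mathbf j}(x)=\sum_{a_0,\dots,a_n}\ell_{0^{a_0}j_10^{a_1}\cdots j_n0^{a_n}}\prod_i\frac{x_i^{a_i}}{a_i!}.$$

Thus $\mathrm{Lin}_N(t)$ consists of the variables whose $n$-th kernels are polynomials of degree at most $N-n$, and vanish for $n>N$.

## 4. Conditioning on Truncated Signatures

### 4.1. Propagation of Information with Signatures

**Theorem 4.1 (Depth amplification).** There are $c,C>0$, depending only on $n_0$, such that for all $t>0$, $M\ge1$, $N\le e^{cM}$ and $\Phi\in L^2(\mathcal F^B_t)$,
$$\big\|\Phi-\mathbb E[\Phi\mid\mathcal S^M_t]\big\|_2\le\operatorname{dist}_{L^2}\big(\Phi,\mathrm{Lin}_N(t)\big)+Ce^{-cM^2}\|\Phi\|_2 .$$

No bound on the coefficients of the linear functional is required. In particular, any algebraic rate for linear approximation becomes an exponential rate for conditioning.

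The proof is in Appendix B. With $\log K$ proportional to $M$, it has four steps.

1. Brownian roughness lets a functional of depth $O(\log K)$, viewed as a function of time, match prescribed moments on $K$ subintervals. The coefficients needed have size $e^{C\log^2K}$.
2. Each time integration costs one level and divides the mismatch by $K$. After $O(\log K)$ integrations, this gain outweighs the size of the coefficients. We obtain very accurate approximations of $e^{i\xi t}$ for $|\xi|\le\sqrt K$.
3. The truncated signature certifies that these approximations nearly solve $u'=i\xi u$. So they remain valid along a second path with the same truncated signature.
4. It follows that the two full signatures differ by small local corrections of high order, which barely affect $\mathrm{Lin}_N$.

### 4.2. Approximation of the Equilibrium

**Theorem 4.2 (Convergence analysis).** Let Assumption 2.1 hold, let $T<\infty$, and let $X$ be the equilibrium state. There are $c,C>0$, depending only on $K_0,T,\sigma,\sigma^0$ and the dimensions, with the following properties. For every Gevrey $\phi$, every $t\in(0,T]$ and $\Phi=\mathbb E[\phi(X_t)\mid\mathcal F^B_t]$,
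$$\operatorname{dist}_{L^2}\big(\Phi,\mathrm{Lin}_M(t)\big)\le Ce^{-M^c},\tag{4.1}$$
$$\big\|\Phi-\mathbb E[\phi(X_t)\mid\mathcal S_t^M]\big\|_2\le Ce^{-cM^2}.\tag{4.2}$$
Moreover, the best response $\hat\alpha$ to $\hat m_t=\mathbb E[\iota(X_t)\mid\mathcal S^M_t]$ satisfies
$$\mathbb E\int_0^T|\hat\alpha_t-\alpha^*_t|^2dt\le Ce^{-cM^2}.\tag{4.3}$$

Estimate (4.1) concerns the best linear functional at each fixed time, and (4.2) concerns the approximation (1.1). The proof is in Appendix C.

## 5. A Linear-Quadratic Benchmark

Take $d=d'=1$, $T=1$, $\sigma^0dB=dB^1$, $\iota(x)=x$ and $f=g=\frac14(x+m)^2$, with $X_0$ bounded. Assumption 2.1 holds. Conditioning the optimality equation on $B$ gives
$$dm_t=-\bar Y_t\,dt+dB^1_t,\qquad \bar Y_t=\mathbb E\Big[m_1+\int_t^1m_s\,ds\,\Big|\,\mathcal F_t^B\Big].$$
By Lemma C.1, applied with $F=G=x$, this system has only one solution. It is given by $\bar Y=m$, so
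$$m_1=e^{-1}m_0+\int_0^1e^{s-1}dB^1_s.$$

**Theorem 5.1 (Optimality).** There is $C=C(n_0)$ such that, for all $M\ge1$,
$$\big\|m_1-\mathbb E[m_1\mid\mathcal S^M_1]\big\|_2\ge e^{-CM^2},\qquad \operatorname{dist}_{L^2}\big(m_1,\mathrm{Lin}_M(1)\big)\ge\frac{M!}{e\,(2M+1)!}.$$
The first bound also holds with $m_1$ replaced by $\int_0^1s^MdB^1_s\in\mathrm{Lin}_{M+1}(1)$.

In this game the error of (1.1) for the mean is therefore $e^{-\Theta(M^2)}$. The exponent in Theorem 4.1 is optimal already for $N=M+1$. The proof is in Appendix D.

## 6. Conclusion

The first $M$ levels of the Brownian signature determine exponentially many further levels, with a relative error that decays faster than factorially. This gives the optimal order of (1.1) for Gevrey observables in the games of Assumption 2.1.

The constants are not optimized. We do not bound the sample size or numerical precision needed to learn the conditional expectation. Theorem 4.2 does not cover controlled volatility, and it is not a bound in Wasserstein distance.

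## References

- Abi Jaber, E., Bastide, D., Pécheul, R., Rey, C. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.
- Ahuja, S. Wellposedness of mean field games with common noise under a weak monotonicity condition. *SIAM J. Control Optim.* 54, 2016.
- Borwein, P., Erdélyi, T. *Polynomials and Polynomial Inequalities.* Springer, 1995.
- Carmona, R., Delarue, F. *Probabilistic Theory of Mean Field Games with Applications II.* Springer, 2018.
- Ceylan, M., Prömel, D. J. Global universal approximation with Brownian signatures. arXiv:2512.16396, 2025.
- Ferrucci, E., Perrée, O., Lyons, T. Concise $(\varepsilon,r)$-representations of a path. arXiv:2607.26281, 2026.
- Geng, X. Reconstruction for the signature of a rough path. *Proc. London Math. Soc.* 114, 2017.
- Hambly, B., Lyons, T. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.* 171, 2010.
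- Horvath, B., Su, W., Su, W., Wang, B., Zhang, R. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
- Huang, M., Malhamé, R., Caines, P. Large population stochastic dynamic games. *Commun. Inf. Syst.* 6, 2006.
- Lasry, J.-M., Lions, P.-L. Mean field games. *Jpn. J. Math.* 2, 2007.
- Le Jan, Y., Qian, Z. Stratonovich's signatures of Brownian motion determine Brownian sample paths. *Probab. Theory Related Fields* 157, 2013.
- Lyons, T. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14, 1998.
- Lyons, T., Xu, W. Inverting the signature of a path. *J. Eur. Math. Soc.* 20, 2018.
- Marx, S., Pauwels, E., Weisser, T., Henrion, D., Lasserre, J. B. Semi-algebraic approximation using Christoffel–Darboux kernel. *Constr. Approx.* 54, 2021.
- Min, M., Hu, R. Signatured deep fictitious play for mean field games with common noise. *ICML*, 2021.
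- Nualart, D. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
- Peng, S., Wu, Z. Fully coupled forward-backward stochastic differential equations and applications to optimal control. *SIAM J. Control Optim.* 37, 1999.
- Rudelson, M., Vershynin, R. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 2009.
- Simchowitz, M., Mania, H., Tu, S., Jordan, M., Recht, B. Learning without mixing. *COLT*, 2018.

## A. Preliminaries on Signatures

By Brownian scaling we work on $[0,1]$. In Appendices A and B, $k$ is a sufficiently large integer and $K=2^k$. The symbol $\Lambda$ denotes a quantity $e^{Ck^2}$, where $C$ may change from line to line. Coefficient vectors carry the Euclidean norm.

For a series $x$ with $x^\emptyset=1$, put $[x]=\sup_{w\ne\emptyset}|x^w|^{1/|w|}$. Counting the factorizations of a word gives
$$[xy]\le[x]+[y],\qquad[x^{-1}]\le2[x].\tag{A.1}$$

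For $q\ge2$ and $h\le1$, iterating the Burkholder–Davis–Gundy inequality gives
$$\Big\|\sup_{t\le h}|S^w_t|\Big\|_q\le(C\sqrt{qh})^{|w|}.$$
Apply Markov's inequality with $q=cR^2$ and sum over $w$. This yields
$$\mathbb P\Big(\sup_{s\le t\le s+h}[S_{s,t}]>R\sqrt h\Big)\le Ce^{-cR^2}.\tag{A.2}$$

By (3.1) and hypercontractivity (Nualart, 2006, §1.4),
$$\|\Phi\|_4\le3^{N/2}\|\Phi\|_2\qquad\text{for }\Phi\in\mathrm{Lin}_N(t).\tag{A.3}$$

We also use the Markov inequalities for a polynomial $p$ of degree $n$ on $[0,1]$ (Borwein & Erdélyi, 1995):
$$\sup|p'|\le2n^2\sup|p|,\qquad \|p'\|_{L^2}\le Cn^2\|p\|_{L^2}.$$

**Lemma A.1.** Fix $A\ge1$. Let $r\le Ak$, and let $J\subset[0,1]$ be an interval with $|J|\ge K^{-A}$. With probability at least $1-e^{-cK^2}$, every $\ell$ of depth $r$ satisfies
$$\|\langle\ell,S_\cdot\rangle\|_{L^2(J)}\ge\Lambda^{-1}|\ell|.$$
The constants may depend on $A$.

*Proof.* Split $J$ into $H=K^{A'}$ cells of equal length $h$, with $A'$ chosen below.

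By (3.1), $\mathbb E\int_0^h\langle\ell,S_t\rangle^2dt$ is the sum over $\mathbf j$ of the integrals of $P_{\mathbf j}^2$ over $\{x\ge0:\sum x_i\le h\}$. This simplex contains the cube $[0,h/(r+1)]^{n+1}$.

By Legendre expansion, a polynomial of degree $r$ has coefficient norm at most $C^r$ times its $L^2[0,1]$ norm. Tensorize this bound and rescale, using that $P_{\mathbf j}$ has total degree at most $r$. We get
$$\mathbb E\int_0^h\langle\ell,S_t\rangle^2dt\ge\Lambda^{-1}|\ell|^2.\tag{A.4}$$
By (A.3) and the Paley–Zygmund inequality, the integral exceeds half its mean with probability at least $9^{-r}/4$.

Now fix a unit vector $\ell$. On a cell starting at $s$ we have $\langle\ell,S_t\rangle=\langle\ell',S_{s,t}\rangle$, where $\ell'$ is $\mathcal F^B_s$-measurable. If $[S_s]\le K$, then $|\ell'|\ge\Lambda^{-1}$ by (A.1). Conditioning successively on the cells gives
$$\mathbb P\Big(\sup_t[S_t]\le K,\ \|\langle\ell,S_\cdot\rangle\|_{L^2(J)}<2\Lambda^{-1}\Big)\le\exp(-H9^{-r}/4).$$

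When $\sup_t[S_t]\le K$, this $L^2(J)$ norm is $e^{Ck^2}$-Lipschitz in $\ell$. So a net of $\exp(Ck^2(n_0+1)^{r+1})$ unit vectors suffices. Choose $A'$ so that $H9^{-r}\ge K^3(n_0+1)^{r+1}$. A union bound and (A.2) finish the proof. ∎

The next lemma bounds the effect of inserting words into the signature.

**Lemma A.2.** Every $\Phi\in\mathrm{Lin}_N(1)$ can be written as $\langle\ell,S_1\rangle$, with $\ell$ of depth $N$, so that the following holds. For times $0\le t_1<\dots<t_r<1$ and nonempty words $w_1,\dots,w_r$ of total length $q$,
$$\big\|\langle\ell,S_{0,t_1}w_1S_{t_1,t_2}\cdots w_rS_{t_r,1}\rangle\big\|_2\le(CN^5)^q\|\Phi\|_2 .$$

*Proof.* Since $\sum x_i=1$, we can choose $\ell$ so that no $P_{\mathbf j}$ depends on the last gap $x_n$. Then
$$\|\Phi\|_2^2=\sum_{n,\mathbf j}\|P_{\mathbf j}\|^2_{L^2(\Delta_n)},\qquad \Delta_n=\Big\{x\in\mathbb R_+^n:\sum x_i\le1\Big\}.$$
We may assume $q\le N$, since otherwise the inserted functional vanishes. We first prove two polynomial estimates.

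*Evaluation.* Let $\varrho\ge0$ be a polynomial of degree at most $2N$ on $\Delta_b$. Apply Markov's inequality along segments from a maximum point. It shows that $\varrho\ge\frac12\sup\varrho$ on a copy of $\Delta_b$ scaled by $1/(16N^2)$. Thus
$$\sup\varrho\le2\,b!\,(16N^2)^b\int\varrho.\tag{A.5}$$

*Differentiation.* Let $P$ have degree at most $N-n$, and put $\lambda=1-\sum_{l\ne i}x_l$. Markov's inequality in $x_i$ gives $\|\lambda\partial_iP\|_{L^2}\le CN^2\|P\|_{L^2}$.

If $n=1$, then $\lambda=1$. If $n\ge2$, the image of $|\partial_iP|^2dx$ under $\lambda$ has a polynomial density of degree at most $2N$. By (A.5) with $b=1$, at least half its mass lies in $\{\lambda\ge cN^{-2}\}$. In both cases,
$$\|\partial_iP\|_{L^2(\Delta_n)}\le CN^4\|P\|_{L^2(\Delta_n)}.\tag{A.6}$$

*Insertion.* Expand each factor $S_{t_i,t_{i+1}}$ in Wiener chaos. An inserted letter $0$ differentiates the kernel in one gap variable. An inserted Brownian letter freezes one of the times $s_l$.

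The inserted functional is therefore an orthogonal sum, indexed by the Brownian words integrated over the $r+1$ intervals. Each $P_{\mathbf j}$ occurs in at most $(N+1)^r$ terms. The kernel of such a term is $\partial^\alpha P_{\mathbf j}$ with $b$ times frozen, where $|\alpha|+b=q$.

The squared norm of this term is at most the integral of $|\partial^\alpha P_{\mathbf j}|^2$ over the corresponding slice of the simplex. As a function of the frozen times, that integral is a nonnegative polynomial of degree at most $2N$. Its total integral is $\|\partial^\alpha P_{\mathbf j}\|_{L^2}^2$. Apply (A.5) and (A.6), and sum over the terms. ∎

## B. Proof of Theorem 4.1

Write $\beta=B^1$. For $\omega\in\{0,1\}^r$, put
$$\Sigma^\omega_t=\int_{0<s_1<\dots<s_r<t}\prod_i(\beta_{s_i})^{\omega_i}\,ds .$$
Let $\Sigma_t\in\mathbb R^{K^2}$ collect these variables for $r=2k$. Its coordinates have depth $4k$.

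Let $\mathcal T\subset L^2[0,1]$ be the space of functions that are polynomials of degree less than $\nu$ on each interval $[i/K,(i+1)/K)$. Define
$$v(\tau)=\int_0^1\tau(t)\,\Sigma_t\,\beta_t^2\,dt .$$

**Lemma B.1.** There is $C_1$, independent of $\nu$, such that for $1\le\nu\le k^2$, with probability at least $1-e^{-cK^2}$,
$$|v(\tau)|\ge e^{-C_1k^2}\|\tau\|_{L^2}\qquad\text{for all }\tau\in\mathcal T.$$

*Proof. Step 1: the coordinates of $\Sigma$ are quantitatively independent.* Let $\partial_a$ delete a final letter $a$ from a word, and annihilate words with any other ending. Then $\partial_0$ extracts the drift of a functional, and $\partial_1$ extracts its $d\beta$ coefficient.

The operator $\partial_1\partial_0$ maps $\Sigma^{\omega1}$ to $\Sigma^\omega$ and annihilates $\Sigma^{\omega0}$. The operator $\partial_0-\beta\,\partial_1\partial_0$ maps $\Sigma^{\omega0}$ to $\Sigma^\omega$ and annihilates $\Sigma^{\omega1}$. Both have norm at most $Ck$ for the $\ell^1$ norm of coefficients. Hence $z\cdot\Sigma=\langle\ell,S\rangle$ implies $|z|\le\Lambda|\ell|$.

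By Lemma A.1, outside an event of probability $e^{-cK^2}$,
$$\|z\cdot\Sigma\|_{L^2(J)}\ge\Lambda^{-1}|z|\tag{B.1}$$
for all $z$ and all dyadic intervals $J$ of length $K^{-2}$.

*Step 2: isolating fine-scale randomness.* Let $\delta=K^{-A_1k}$, where the large integer $A_1$ is chosen last. No $\Lambda$ in this proof depends on $A_1$.

Put $\psi(u)=\sin(2\pi u)/(\sqrt2\pi)$ on $[0,1]$, and $\psi=0$ elsewhere. For $s\in\delta\mathbb Z\cap[0,1)$, put $\psi_s(t)=\sqrt\delta\,\psi((t-s)/\delta)$. These functions have integral zero and are orthonormal in the Cameron–Martin space. Therefore
$$\beta=\beta^\circ+\sum_s\zeta_s\psi_s,$$
where the $\zeta_s$ are independent standard Gaussians, independent of $\beta^\circ$. Let $\Sigma^\circ$ be computed from $\beta^\circ$.

Call $\beta^\circ$ *good* if the following hold:

- $|\beta^\circ|\le2K$;
- its oscillation on each $\delta$-cell is at most $3K\sqrt\delta$;
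- each $J$ contains $K^2$ grid points $s_i$ for which the square matrix $(\Sigma^\circ_{s_i})_i$ has an inverse of norm at most $\Lambda$.

We claim that, outside probability $e^{-cK^2}$, $\beta^\circ$ is good and all $|\zeta_s|\le K$. The size bounds follow from Gaussian tails. They give $|\Sigma_t-\Sigma^\circ_s|\le\Lambda\sqrt\delta$ for $t\in[s,s+\delta]$. So (B.1) yields $\max_s|z\cdot\Sigma^\circ_s|\ge\Lambda^{-1}|z|$, with the maximum over the grid points of $J$.

Choose $K^2$ of these points to maximize the absolute determinant. By Cramer's rule, every other $\Sigma_s^\circ$ with $s\in J$ is a combination of the chosen vectors, with coefficients in $[-1,1]$. This proves the claim. From now on, condition on a good $\beta^\circ$.

*Step 3: a fixed $\tau$ of unit norm.* We have $1\le\sup|\tau|\le\nu\sqrt K$, and $|\tau'|\le2\nu^2K\sup|\tau|$ on each piece. Hence $|\tau|\ge1/2$ on some $J$. Take the points $s_i$ for this $J$, and condition on all the other $\zeta_s$.

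Change one coefficient $\zeta_{s_i}$, keeping all coefficients in $[-K,K]$. This changes $\beta$ by $O(K\sqrt\delta)$ on one cell. The increment of the path $(t,\int_0^t\beta)$ over that cell is unchanged. So the signature of this path over the cell changes only at levels two and higher, by $O(\Lambda\delta^{5/2})$.

The vector $\Sigma$ is one level of that signature. By Chen's identity, $\Sigma_t$ changes by $O(\Lambda\delta^{3/2})$ inside the cell and by $O(\Lambda\delta^{5/2})$ afterwards. The effect on $v(\tau)$ is $O(\Lambda\delta^{5/2})$.

It remains to account for the change in $\beta^2$, which is $O(\Lambda\sqrt\delta)$ on the cell. We have
$$\int_{s_i}^{s_i+\delta}\big(\beta^2-(\beta^\circ)^2\big)dt=\delta^2Q_i(\zeta_{s_i}),\qquad Q_i(\zeta)=\zeta^2\!\int\!\psi^2+b_i\zeta .$$
Here $|b_i|\le CK$, because $\psi$ has mean zero. Since $\tau\Sigma$ is $\Lambda$-Lipschitz on the cell, we may replace it by $\tau(s_i)\Sigma_{s_i}$, and then by $\tau(s_i)\Sigma^\circ_{s_i}$. Each replacement costs $O(\Lambda\delta^{5/2})$.

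Changing the $K^2$ coefficients one at a time, any two choices $\zeta,\zeta'$ in $[-K,K]^{K^2}$ satisfy
$$v(\tau;\zeta')-v(\tau;\zeta)=\delta^2\sum_i\tau(s_i)\,\Sigma^\circ_{s_i}\big(Q_i(\zeta'_{s_i})-Q_i(\zeta_{s_i})\big)+O(\Lambda\delta^{5/2}).$$
If both choices give $|v(\tau)|\le\delta^3$, then for every $i$,
$$|Q_i(\zeta'_{s_i})-Q_i(\zeta_{s_i})|\le\Lambda\delta^{1/2}\le\delta^{1/4}.$$
This confines each coefficient to a set of measure $C\delta^{1/8}$. So the event that $|v(\tau)|\le\delta^3$ and all $|\zeta_s|\le K$ has conditional probability at most $(C\delta^{1/8})^{K^2}$.

*Step 4: all $\tau$.* The map $\tau\mapsto v(\tau)$ is $\Lambda$-Lipschitz. The unit sphere of $\mathcal T$ has a $\delta^4$-net of size $(3\delta^{-4})^{K\nu}$. For large $k$,
$$(3\delta^{-4})^{K\nu}(C\delta^{1/8})^{K^2}\le e^{-K^2}.$$
Thus $|v(\tau)|\ge\delta^3/2$ on the whole sphere, with the stated probability. ∎

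Fix an integer $A\ge60$ such that $e^{C_1k^2}K^{-Ak/2}\le K^{-14k}$, and set $\nu=Ak$ and $D=4k+2+\nu$.

**Lemma B.2.** Suppose that the conclusion of Lemma B.1 holds and $\sup|\beta|\le K$. For every $|\xi|\le\sqrt K$ there is a complex $\ell$ of depth $D$, depending on the path, with
$$\sup_{t\le1}|\langle\ell,S_t\rangle-e^{i\xi t}|\le K^{-10k}.$$

*Proof.* Write $e_\xi(t)=e^{i\xi t}$. The adjoint of $v$ sends $z$ to the projection of $(z\cdot\Sigma)\beta^2$ onto $\mathcal T$. By Lemma B.1, it has a right inverse of norm at most $e^{C_1k^2}$. So there is $h=(z\cdot\Sigma)\beta^2$ with
$$e_\xi^{(\nu)}-h\perp\mathcal T,\qquad \sup|h|\le e^{C_1k^2}K^{2k+3}K^{\nu/2}.$$

Let $u$ be the $\nu$-fold time integral of $h$, plus the Taylor polynomial of $e_\xi$ at $0$ of degree $\nu-1$. Then $u$ has depth $D$, and
$$e_\xi(t)-u_t=\int_0^t\frac{(t-s)^{\nu-1}}{(\nu-1)!}\big(e_\xi^{(\nu)}-h\big)(s)\,ds .$$
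Each complete interval $[i/K,(i+1)/K)\subset[0,t]$ contributes zero. The remaining piece contributes at most $K^{-\nu}\sup|e_\xi^{(\nu)}-h|\le K^{-10k}$. ∎

Now take $k$ divisible by $4$, let $M\ge2D+3$, and put
$$\eta=K^{-1/4},\qquad N=\lfloor K^{1/100}\rfloor.$$
Let $B'$ be a conditionally independent copy of $B$ given $\mathcal S^M_1$. It is a Brownian motion, and its signature $S'_1$ agrees with $S_1$ up to level $M$. For $0\le a<1/\eta$, put $\gamma_a=S_{a\eta,(a+1)\eta}$, and define $\gamma'_a$ similarly.

**Lemma B.3.** On an event $E$ with $\mathbb P(E^c)\le e^{-cN^2}$, we have the ordered product
$$S'_1=\prod_a x_a\gamma_a,$$
where $[x_a]\le15N\sqrt\eta$ and $x_a^w=0$ for $1\le|w|\le k$.

*Proof.* Let $E$ be the event that Lemma B.1 holds for $B$, and that both paths satisfy
$$\sup_t[S_t]\le N,\qquad \sup_a\ \sup_{a\eta\le t\le(a+1)\eta}[S_{a\eta,t}]\le N\sqrt\eta .$$
The probability bound follows from (A.2). We work on $E$.

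*Transfer to the second path.* Take $\ell$ from Lemma B.2. Put $u=\langle\ell,S\rangle$ and $u'=\langle\ell,S'\rangle$. Define the residual
$$\rho_t=u_t-1-i\xi\int_0^tu_s\,ds,$$
and define $\rho'$ from $u'$ in the same way.

By Property 2, $\int_0^1|\rho_t|^2dt$ is a linear functional of $S_1$ of depth $2D+3$. Hence
$$\|\rho'\|_{L^2}=\|\rho\|_{L^2}\le(1+|\xi|)K^{-10k}.$$
Solving the integral equation gives
$$u'_t-e^{i\xi t}=\rho'_t+i\xi\int_0^te^{i\xi(t-s)}\rho'_s\,ds,$$
so $\|u'-e_\xi\|_{L^2}\le4K^{1-10k}$.

For $|w|\le k$, Property 2 also gives $\int_0^1u_tS^w_t\,dt=\int_0^1u'_tS'^w_t\,dt$. Therefore
$$\Big|\int_0^1e^{i\xi t}(S^w_t-S'^w_t)\,dt\Big|\le5K^{1-9k},\qquad|\xi|\le\sqrt K.\tag{B.2}$$

*Localization.* Let $\chi$ be the density of $a\eta$ plus a sum of $\nu$ independent uniform variables on $[0,\eta/\nu]$. Its Fourier coefficients satisfy
$$|\hat\chi(\xi)|\le\min\big\{1,(2\nu/(\eta|\xi|))^\nu\big\},\qquad\xi\in2\pi\mathbb Z.$$
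Their absolute sum over $|\xi|>\sqrt K$ is at most $K^{-\nu/5}\le K^{-12k}$. Together with (B.2), this shows that $R=\int\chi(t)(S'_t-S_t)\,dt$ satisfies $|R^w|\le K^{-3k}$ for $|w|\le k$.

Put $U=\int\chi(t)S_{a\eta,t}\,dt$, and define $U'$ similarly. Then $[U],[U']\le N\sqrt\eta$ and $S'_{a\eta}U'=S_{a\eta}U+R$. Hence
$$S_{a\eta}^{-1}S'_{a\eta}=UU'^{-1}+S_{a\eta}^{-1}RU'^{-1}.$$
Up to level $k$, the coordinates of the last term are at most $(k+1)^2(2K)^kK^{-3k}\le\eta^{k/2}$.

Let $\Gamma_a$ be $S_{a\eta}^{-1}S'_{a\eta}$ with all levels above $k$ set to zero. By (A.1), $[\Gamma_a]\le4N\sqrt\eta$. Also $\Gamma_0=\Gamma_{1/\eta}=1$.

*Factorization.* Define
$$x_a=\Gamma_a\,\gamma'_a\,\Gamma_{a+1}^{-1}\,\gamma_a^{-1}.$$
By Chen's identity, $x_a$ equals $1$ up to level $k$. By (A.1), $[x_a]\le(4+1+8+2)N\sqrt\eta$. The product $\prod_a x_a\gamma_a$ telescopes to $\prod_a\gamma_a'=S'_1$. ∎

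*Proof of Theorem 4.1.* We may assume that $M$ is large. Take the largest multiple $k$ of $4$ with $2D+3\le M$, so that $k\ge cM$.

First let $\Phi\in\mathrm{Lin}_N(1)$. Choose $\ell$ as in Lemma A.2, and put $\Phi'=\langle\ell,S'_1\rangle$. On $E$, expanding the product in Lemma B.3 gives the finite sum
$$\Phi'-\Phi=\sum_{(w_a)\text{ not all empty}}\Big(\prod_ax_a^{w_a}\Big)\Big\langle\ell,\prod_aw_a\gamma_a\Big\rangle .$$
Bound the first factor pathwise by Lemma B.3, and the second in $L^2$ by Lemma A.2. There are $(n_0+1)^q$ words of length $q$, and $CN^6\sqrt\eta\le K^{-1/16}$ for large $k$. Therefore
$$\|(\Phi'-\Phi)\mathbf 1_E\|_2\le\Big[\Big(1+\sum_{q>k}K^{-q/16}\Big)^{1/\eta}-1\Big]\|\Phi\|_2\le K^{-k/20}\|\Phi\|_2 .$$

On the complement, (A.3) gives
$$\|(\Phi'-\Phi)\mathbf 1_{E^c}\|_2\le2\cdot3^{N/2}e^{-cN^2/4}\|\Phi\|_2\le K^{-k}\|\Phi\|_2 .$$
Conditional independence gives $\|\Phi'-\Phi\|_2^2=2\|\Phi-\mathbb E[\Phi\mid\mathcal S_1^M]\|_2^2$. This proves the theorem on $\mathrm{Lin}_N(1)$.

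For general $\Phi$, apply this bound to its orthogonal projection onto $\mathrm{Lin}_N(1)$, and use that $\mathrm{Id}-\mathbb E[\,\cdot\mid\mathcal S^M_1]$ is a contraction. ∎

## C. Proof of Theorem 4.2

We show that the equilibrium depends smoothly on rotations of the noise and on changes of the clock. The first property controls the tail of its chaos expansion. The second gives smooth kernels.

Let $a$ be a deterministic step function on an interval $[0,T']$, with $\int a^2\le4(T+1)$, and put $d\lambda=a^2ds$. Let $\mathcal X_p$ be the space of adapted, $L^p$-continuous processes, with norm $\|X\|_{\mathcal X_p}=\sup_s\|X_s\|_p$. For $X\in\mathcal X_p$, put $m_s=\mathbb E[\iota(X_s)\mid B]$ and
$$Y_s=\mathbb E\Big[G(X_{T'},m_{T'})+\int_s^{T'}F(X_r,m_r)\,d\lambda\,\Big|\,\mathcal F_s\Big],\qquad\mathcal K_a(X)_s=\int_0^sY\,d\lambda .$$

Take $a=1$ and $T'=T$. For fixed $m$, the cost (2.1) is strictly convex in $\alpha$, with gradient $\alpha+Y$. Hence equilibria correspond exactly to solutions of
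$$X+\mathcal K_a(X)=\Xi,\tag{C.1}$$
with $\Xi=X_0+\sigma W+\sigma^0B$ and $\alpha^*=-Y$.

**Lemma C.1.** For $2\le p<\infty$, the map $\mathrm{Id}+\mathcal K_a$ is a bijection of $\mathcal X_p$. Its inverse is $C$-Lipschitz, with $C$ independent of $p$, $a$ and $T'$.

*Proof.* Take two solutions of (C.1) with possibly different inputs. Write $x,y,e,\delta m,\delta F,\delta G$ for the differences of $X,Y,\Xi,m,F,G$. Put $z=x-e=-\int_0^\cdot y\,d\lambda$. Fubini's theorem gives
$$\mathbb E\Big[\int_s^{T'}|y|^2d\lambda\,\Big|\,\mathcal F_s\Big]=z_s\cdot y_s-\mathbb E\Big[z_{T'}\cdot\delta G+\int_s^{T'}z\cdot\delta F\,d\lambda\,\Big|\,\mathcal F_s\Big].\tag{C.2}$$

Let $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F^B_s]$, and set
$$I=\mathbb E'\!\int_s^{T'}|y|^2d\lambda,\qquad Z=\mathbb E'\Big[|z_s|^2+|e_{T'}|^2+\int_s^{T'}|e|^2d\lambda\Big].$$
The Lipschitz bounds give
$$\mathbb E'\Big[|y_s|^2+|\delta G|^2+\int_s^{T'}|\delta F|^2d\lambda\Big]\le C(Z+I).$$
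Substitute $z=x-e$ in the last term of (C.2), and apply A3 conditionally on $B$. This yields $I\le C\sqrt{Z(Z+I)}$. Hence $\mathbb E'|y_s|^2\le CZ$.

Apply Gronwall's lemma in the norm $\|\mathbb E[|\cdot|^2\mid B]^{1/2}\|_p$. We obtain $\sup_s\|\delta m_s\|_p\le C\|e\|_{\mathcal X_p}$.

Now repeat the argument with $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F_s]$, and with $|e|^2+|\delta m|^2$ in place of $|e|^2$. In place of A3, use
$$x\cdot\delta F\ge-C|x||\delta m|,\qquad|\delta F|\le C(|x|+|\delta m|),$$
and the same bounds for $G$. These follow from A1 and A2. Gronwall's lemma gives
$$\sup_s\big(\|x_s\|_p+\|y_s\|_p\big)\le C\Big(\|e\|_{\mathcal X_p}+\sup_s\|\delta m_s\|_p\Big).\tag{C.3}$$

This proves the Lipschitz estimate. It holds uniformly for $\theta\mathcal K_a$ with $0\le\theta\le1$, and $\mathcal K_a$ is Lipschitz on $\mathcal X_p$. The contraction principle therefore extends bijectivity from $\theta=0$ to $\theta=1$ in steps of fixed size. ∎

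We use two families of equations (C.1).

- **Rotation.** Take $a=1$ on $[0,T]$, and enlarge the common noise by an independent copy $\tilde B$. For $\theta\in\mathbb R$, put $\Xi=X_0+\sigma W+\sigma^0(B\cos\theta+\tilde B\sin\theta)$.
- **Clock.** Take $\theta\in\mathbb R^L$ with $|\theta|^2<4(T+1)$. Let $a=\theta_i$ on $[i-1,i)$, and put $\Xi=X_0+\int_0^\cdot a\,(\sigma\,dW+\sigma^0dB)$.

**Lemma C.2.** In either family, let $\Phi^\theta$ be the conditional expectation of $\phi(X_s)$ given the common noise. Then $\theta\mapsto\Phi^\theta$ is smooth and bounded in $L^2$. Its $r$-th derivatives along unit directions have norm at most $(Cr)^{Cr}$, uniformly in $s$, $\theta$ and $L$.

*Proof.* We have $\|\Xi\|_{\mathcal X_p}\le Cp$, and the same bound holds for the derivatives of $\Xi$ along unit directions. By Lemma C.1, $\|X\|_{\mathcal X_p}\le Cp$.

Put $\mathcal H(\theta,X)=\mathcal K_a(X)-\Xi$. The clock $a^2ds$ is at most quadratic in $\theta$, and its derivatives have uniformly bounded total variation. Fix an integer $P$. By A1 and the inequalities of Hölder and Jensen, at the solution,
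$$\|D^i\mathcal H(h_1,\dots,h_i)\|_{\mathcal X_q}\le(CP)^{Ci}\prod_l\|h_l\|_{q_l}\tag{C.4}$$
whenever $i\le P$, $2\le q\le2P$ and $1/q=\sum1/q_l$. Here $h_l$ is a pair of increments of $(\theta,X)$, and $\|h_l\|_{q_l}$ is the sum of their Euclidean and $\mathcal X_{q_l}$ norms.

Taylor remainders are controlled in the same way by higher moments. So Lemma C.1 passes to the linearization:
$$\|h\|_{\mathcal X_q}\le C\|h+D\mathcal K_a(X)h\|_{\mathcal X_q},\qquad h\in\textstyle\bigcap_p\mathcal X_p .$$
The solution is locally Lipschitz in $\theta$ in every $\mathcal X_p$. Its difference quotients solve the linearized equation up to $o(1)$, and hence converge. By induction, the solution is smooth in every $\mathcal X_p$.

For $r\le P$, let $r!\,u_r$ be the supremum, over unit directions, of the norm with exponent $2P/r$ of the $r$-th derivative of $(\theta,X)$. Then $u_1\le(CP)^C$. Faà di Bruno's formula and (C.4) give
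$$u_r\le\sum_{i=2}^r(CP)^{Ci}\sum_{r_1+\dots+r_i=r}u_{r_1}\cdots u_{r_i},\qquad r\ge2.$$
The inner sum has at most $P^i$ terms. By induction, $u_r\le\Theta^{2r-1}$, where $\Theta=(CP)^{C'}$ and $C'$ is sufficiently large. Apply the same formula to $\phi(X_s)$, and take $P=r$. ∎

*Proof of Theorem 4.2. Step 1: the chaos tail.* Write $\Phi=\sum_n\Phi_n$ for the chaos expansion. In the rotation family, uniqueness shows that $\Phi^\theta$ is $\Phi$ evaluated at $B\cos\theta+\tilde B\sin\theta$. Thus
$$\mathbb E[\Phi^\theta\Phi^0]=\sum_n\|\Phi_n\|_2^2\cos^n\theta .$$
The function $\cos^n\theta$ is the characteristic function of an $n$-step simple random walk, whose $2r$-th moment is at least $n^r$. Lemma C.2 therefore gives $\sum_nn^r\|\Phi_n\|_2^2\le(Cr)^{Cr}$. Optimizing over $r$ yields
$$\sum_{n>n_1}\|\Phi_n\|_2^2\le Ce^{-n_1^c}.\tag{C.5}$$

*Step 2: the kernels.* Fix $n\ge1$ and $\mathbf j$, and let $f_{\mathbf j}$ be the corresponding kernel of $\Phi$. Use the clock family with
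$$\theta=(y_0,z_1,y_1,\dots,z_n,y_n,\sqrt{T-t}),$$
observed at time $2n+1$. Let $Z_i$ be the increment of $B^{j_i}$ over the unit interval with speed $z_i$. Define
$$H(y,z)=\mathbb E\Big[\Phi^\theta\prod_iZ_i\Big],\qquad h(y)=\partial_{z_1}\cdots\partial_{z_n}H(y,0).$$
Reversing the sign of the increments of $(W,B)$ on one interval shows that $H$ is even in each $y_i$ and odd in each $z_i$. Hence $H(y,z)/\prod z_i\to h(y)$ locally uniformly as $z\to0$.

Suppose that all $y_i,z_i$ are positive and $|y|^2+|z|^2=t$. Then (C.1) is the original equilibrium equation after a time change. By Itô's isometry, $H(y,z)/\prod z_i$ is the average of $f_{\mathbf j}$ over a product of intervals. These intervals have lengths $z_i^2$ and are separated by the gaps $y_i^2$. Lebesgue's differentiation theorem gives
$$f_{\mathbf j}(s_1,\dots,s_n)=h(\sqrt{x_0},\dots,\sqrt{x_n})\quad\text{a.e.}$$
By Lemma C.2, the $r$-th directional derivatives of $h$ on $\{|y|\le\sqrt T+1\}$ are at most $(C(n+r))^{C(n+r)}$.

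*Step 3: polynomial approximation.* Let $n\le n_1$, with $n_1\ge2$. Multiply $h$ by a fixed Gevrey function of $|y|^2$ that equals one for $|y|\le\sqrt T$ and vanishes for $|y|\ge\sqrt T+1$. The Fourier transform of the product is bounded by $n_1^{Cn_1}(1+|\xi|)^{-2n_1-4}$.

In the inversion formula, discard the frequencies $|\xi|>\Omega$. For the others, replace $e^{i\xi\cdot y}$ by its Taylor polynomial of degree $C\Omega$. The error on $\{|y|\le\sqrt T\}$ is at most
$$n_1^{Cn_1}\big(\Omega^{-n_1}+e^{-\Omega}\big),$$
which is at most $e^{-n_1}$ for $\Omega=n_1^{C'}$ with $C'$ large. Averaging over the sign changes of $y$ gives a polynomial in the gaps $x_i=y_i^2$ with the same error.

The total volume of all the simplices, counted over $n$ and $\mathbf j$, is at most $e^{n_0T}$. By (3.1) and (C.5), $\Phi$ therefore lies within $Ce^{-n_1^c}$ of a functional of depth $n_1^C$. This proves (4.1).

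*Step 4: conclusion.* Apply Theorem 4.1 with $N=\lfloor e^{cM}\rfloor$, and use (4.1) at depth $N$. Since $\mathbb E[\Phi\mid\mathcal S_t^M]=\mathbb E[\phi(X_t)\mid\mathcal S_t^M]$, this gives (4.2).

The derivation of (C.3) did not use how $m$ was defined. It therefore applies to the best responses to $m$ and $\hat m$, with $e=0$. Applying (4.2) to the components of $\iota$ gives (4.3). ∎

## D. Proof of Theorem 5.1

*Linear functionals.* The first chaos kernels of $\mathrm{Lin}_M(1)$ are polynomials of degree less than $M$. They are orthogonal to the shifted Legendre polynomial $P_M$, whose $L^2[0,1]$ norm is at most one. Rodrigues' formula gives
$$\int_0^1e^{s-1}P_M(s)\,ds=\frac1{M!}\int_0^1e^{s-1}s^M(1-s)^Mds\ge\frac{M!}{e\,(2M+1)!}.$$
This proves the second bound.

*Conditioning.* The errors are positive for large $M$ by the argument below. For $m_1$ the error decreases with $M$, so large $M$ suffices. The remaining values of $M$ for the second variable are treated at the end.

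Let $\kappa(s)$ be $e^s$ or $s^M$, and put $\Phi=\int_0^1\kappa\,dB^1$. Write $\Lambda=e^{CM^2}$. Let $\mathbf s_t=(S^w_t)_{|w|<M}$, and let $V\subset L^2[0,1]$ be the random span of its coordinates. Put $\mathbf G=\int_0^1\mathbf s_t\mathbf s_t^\top dt$.

By Lemma A.1 at depth $M$, with probability at least $1/2$,
$$\operatorname{tr}\mathbf G^{-1}\le\Lambda,\qquad\operatorname{dist}_{L^2}(\kappa,V)\ge\Lambda^{-1}.\tag{D.1}$$
For $\kappa=s^M$, the distance bound is immediate, since $\kappa$ is $M!$ times the coordinate of the word $0^M$.

For $\kappa=e^s$, take $h\in V$. The functional $h-1-\int_0^\cdot h$ has depth $M$ and $L^2$ norm at most $2\|h-\kappa\|_{L^2}$. Its coefficients on the words $\emptyset,0,\dots,0^M$ sum to $-1$. So its coefficient norm is at least $(M+1)^{-1/2}$, and Lemma A.1 applies.

We now construct a variation of the noise that changes $\Phi$ and fixes the truncated signature. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define, in the direction of $B^1$,
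$$u_t=\chi\big(\Lambda^{-1}\operatorname{tr}\mathbf G^{-1}\big)\Big(\kappa(t)-\mathbf s_t^\top\mathbf G^{-1}\!\int_0^1\mathbf s_r\kappa(r)\,dr\Big),$$
with $u=0$ when $\mathbf G$ is singular. Then $u\perp V$, and (D.1) gives $\mathbb E\int_0^1\kappa u\,dt\ge\Lambda^{-2}/2$.

The cutoff, and its product with $\mathbf G^{-1}$, are smooth functions of $\mathbf G$. They and their first derivatives are bounded by $C\Lambda^2$. The remaining factors are polynomial functionals of $B$, whose Malliavin–Sobolev norms of any fixed order are at most $C^M$. Hence the divergence of $u$ satisfies (Nualart, 2006, §1.3)
$$\|\delta(u)\|_2\le\|u\|_{\mathbb D^{1,2}}\le e^{C'M^2}.$$

The Malliavin derivative of the signature is $D^1_tS_1=S_t\,\mathbf 1\,S_t^{-1}S_1$, where $\mathbf 1$ denotes the one-letter word. By Property 2, for $|w|\le M$ the function $t\mapsto D^1_tS_1^w$ lies in $V$. It is therefore orthogonal to $u$.

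For every $C^1_b$ function $\Psi$ of the depth-$M$ signature, integration by parts now gives
$$\mathbb E\big[(\Phi-\Psi)\,\delta(u)\big]=\mathbb E\int_0^1\kappa u\,dt\ge\tfrac12\Lambda^{-2}.$$
Such $\Psi$ are dense in $L^2(\mathcal S^M_1)$. The Cauchy–Schwarz inequality proves the claimed lower bound.

Finally, for each of the finitely many small $M$, apply Lemma A.1 with one fixed large $k$. The same argument gives a positive lower bound, which is absorbed by increasing $C$. ∎
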